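# Permanently Multiple Eigenvalues and the Arithmetic of the Eigenvalue Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to a factor $1+o(1)$ uniform in $j$, the largest dimension of a space of $N\times N$ real symmetric matrices on which the $j$th and $(j+1)$th eigenvalues coincide. This dimension determines the sharp threshold beyond which the subdifferential formula of Hiriart-Urruty and Lewis holds for every continuously differentiable matrix family, at an eigenvalue interior to a block of equal eigenvalues. The threshold depends on the arithmetic of the eigenvalue's position in the block. In a range of positions we identify it exactly, and in part of that range it encodes Hurwitz's problem on sums of squares. Our main tool is that every space of symmetric matrices containing a positive definite matrix degenerates to the span of a homogeneous cone.

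**Keywords:** eigenvalue optimization, Clarke subdifferential, Michel-Penot subdifferential, chain rule, homogeneous cone, Hurwitz problem

## 1. Introduction

In eigenvalue optimization the variable is seldom an arbitrary symmetric matrix. Usually one studies $\lambda_m\circ F$, where $\lambda_m$ is the $m$th largest eigenvalue and $F$ is a continuously differentiable family of real symmetric matrices. Hiriart-Urruty and Lewis [7] gave one formula for both the Clarke and the Michel-Penot subdifferentials of $\lambda_m$. It passes to $\lambda_m\circ F$ when the eigenvalue is first or last in its block of equal eigenvalues. At the other positions the chain rule gives only an inclusion. In this paper we ask how rich the family must be to guarantee equality.

Suppose the eigenvalue is the $\ell$th in a block of size $r$, with $1<\ell<r$. The derivatives of $F$, compressed to the eigenspace, span together with the identity a space $L$ of $r\times r$ matrices. We identify a number $D(r,\ell)$ such that the formula holds whenever $\dim L>D(r,\ell)$. When $\dim L=D(r,\ell)$, the chain rule can fail and the two subdifferentials can differ, even for affine families.

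The formula of [7] does not depend on $\ell$, but the threshold is sensitive to the divisors of $\ell-1$:

| $\ell$ | 2 | 3 | 4 | 5 | 6 | 7 | 13 | 25 | 121 |
|---|---|---|---|---|---|---|---|---|---|
| $\lim_{r\to\infty} D(r,\ell)/r^2$ | 1/4 | 1/8 | 1/4 | 1/18 | 1/4 | 1/8 | 1/32 | 1/50 | 1/98 |

We calculate $D(r,\ell)$ for all $\ell$ with error $O(r^{3/2})$. Its maximum over $\ell$ is asymptotic to $3r^2/8$, and its minimum to $r^2/(2\log^2r)$. We do not obtain an exact formula for every $\ell$, and Section 6 explains why one should be hard to find.

Our approach is to reduce the question to one about spaces of matrices with a permanently multiple eigenvalue. We deform such a space, keeping its dimension, into one with a multiplicative block structure. Frobenius's theorem on real division algebras then produces the constants in the table.

## 2. Subdifferentials

Consider a locally Lipschitz, directionally differentiable function $f$ on a Euclidean space. Its *Clarke* and *Michel-Penot subdifferentials* at a point $p$ are the compact convex sets $\partial^{\rm cl}f(p)\supset\partial^\diamond f(p)$ with respective support functions

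$$f^\circ(p;d)=\limsup_{y\to p}f'(y;d),\qquad f^\diamond(p;d)=\sup_y\{f'(p;y+d)-f'(p;y)\} \tag{2.1}$$

(see [7, Section 2]).

We write $\mathbf S^n$ for the space of $n\times n$ real symmetric matrices. Given $A$ in $\mathbf S^n$, let $r$ be the multiplicity of $\lambda_m(A)$, and let the columns of $U$ form an orthonormal basis of its eigenspace. The *position* $\ell$ is $m$ minus the number of eigenvalues of $A$ strictly larger than $\lambda_m(A)$.

**Theorem 2.2** ([7, Theorems 3.3 and 5.3]). *With this notation, $\lambda_m'(A;H)=\lambda_\ell(U^THU)$ for all $H$ in $\mathbf S^n$, and*

$$\partial^\diamond\lambda_m(A)=\partial^{\rm cl}\lambda_m(A)=\operatorname{conv}\{xx^T:Ax=\lambda_m(A)x,\ \|x\|=1\}.$$

Now let $F$ be a continuously differentiable map from a Euclidean space to $\mathbf S^n$, with $F(p)=A$, and put $f=\lambda_m\circ F$. The formula we wish to guarantee is

$$\partial^\diamond f(p)=\partial^{\rm cl}f(p)=F'(p)^*\,\partial^{\rm cl}\lambda_m(A). \tag{2.3}$$

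For a direction $d$, put $G_d=U^T(F'(p)d)U$. The *splitting space* $L\subset\mathbf S^r$ is the span of $I$ and all the matrices $G_d$.

Since $\lambda_m$ is Lipschitz, $f'(p;d)=\lambda_\ell(G_d)$. The last set in (2.3) has support function $d\mapsto\lambda_1(G_d)$, and contains $\partial^{\rm cl}f(p)$ by Clarke's chain rule [2, Theorem 2.3.10]. Hence

$$\sup_{H\in L}\{\lambda_\ell(H+G_d)-\lambda_\ell(H)\}=f^\diamond(p;d)\le f^\circ(p;d)\le\lambda_1(G_d). \tag{2.4}$$

(Adding a multiple of $I$ to $H$ does not change the difference on the left.) Thus (2.3) asks whether Weyl's inequality remains sharp within $L$.

## 3. Permanently multiple eigenvalues

For $0<j<N$, let $\Delta(N,j)$ be the largest dimension of a subspace of $\mathbf S^N$ on which $\lambda_j=\lambda_{j+1}$ identically. A largest such subspace contains $I$. Changing signs shows $\Delta(N,j)=\Delta(N,N-j)$.

We call a subspace *definite* if it contains a positive definite matrix. We say it *omits* $j$ if it contains no nonsingular matrix with exactly $j$ positive eigenvalues. A subspace containing $I$ omits $j$ exactly when $\lambda_j=\lambda_{j+1}$ on it. Since every definite subspace is congruent to one containing $I$, we deduce

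$$\Delta(N,j)=\max\{\dim V:V\subset\mathbf S^N\text{ is definite and omits }j\}. \tag{3.1}$$

For $1<\ell<r$, define

$$D(r,\ell)=r+\Delta(r-1,\ell-1).$$

**Proposition 3.2.** *Let $1<\ell<r$.*

(a) *If a subspace $L\subset\mathbf S^r$ contains $I$ and has dimension greater than $D(r,\ell)$, then for each $G$ in $L$ there exists $H$ in $L$ with $\lambda_\ell(H+G)-\lambda_\ell(H)=\lambda_1(G)$.*

(b) *Some subspace $L\subset\mathbf S^r$ of dimension $D(r,\ell)$ contains $I$ and $G=e_1e_1^T$, and satisfies $\lambda_\ell(H+tG)=\lambda_\ell(H)$ for all $H$ in $L$ and all real $t$.*

**Proof:** (a) We can assume $\lambda_1(G)=0$ and $G\neq0$. After an orthogonal change of basis, $G=0\oplus G_0$, where $G_0\in\mathbf S^s$ is negative definite and $0<s<r$. Let

$$W=\{B\in\mathbf S^s:0\oplus B\in L\},$$

and let $V$ consist of the matrices in $\mathbf S^{r-1}$ whose trailing $s\times s$ block lies in $W$. Then $V$ is definite. Its codimension in $\mathbf S^{r-1}$ equals that of $W$ in $\mathbf S^s$, which is at most that of $L$ in $\mathbf S^r$. Hence

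$$\dim V\ge\dim L-r>\Delta(r-1,\ell-1).$$

By (3.1), some matrix in $V$ has $\ell-1$ positive and $r-\ell$ negative eigenvalues. After adding a small multiple of a positive definite matrix in $V$, we can assume its trailing block $B$ is nonsingular. By interlacing, $B$ has at most $\ell-1$ positive and at most $r-\ell$ negative eigenvalues. The same holds for $tB+G_0$ when $t>0$ is large. Thus $H=0\oplus tB$ satisfies $\lambda_\ell(H)=\lambda_\ell(H+G)=0$.

(b) Choose a largest subspace $V\subset\mathbf S^{r-1}$ on which $\lambda_{\ell-1}=\lambda_\ell$. Let $L$ consist of the matrices $H$ in $\mathbf S^r$ whose trailing block $B$ lies in $V$. Interlacing gives $\lambda_{\ell-1}(B)\ge\lambda_\ell(H)\ge\lambda_\ell(B)$, so $\lambda_\ell(H)$ depends only on $B$. □

**Theorem 3.3 (Chain rule).** *Consider an eigenvalue of multiplicity $r$ and position $\ell$, where $1<\ell<r$. Formula (2.3) holds for every continuously differentiable family whose splitting space has dimension greater than $D(r,\ell)$. Each of the two equalities in (2.3) fails for some affine family whose splitting space has dimension $D(r,\ell)$.*

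**Proof:** The first claim follows from (2.4) and Proposition 3.2(a). For the second, take $L$ and $G$ from Proposition 3.2(b), with $m=\ell$ and $p=0$.

If $F$ is the inclusion of $L$ in $\mathbf S^r$, then $f^\circ(0;G)=0<1=\lambda_1(G)$. Hence the second equality fails.

Next consider the family

$$F(H,Y)=\begin{pmatrix}H&Y\\Y&-I\end{pmatrix}\qquad(H\in L,\ Y\in\mathbf S^r).$$

Its splitting space is again $L$, so $f^\diamond(0;(G,0))=0$. Take

$$H=-\epsilon^2I,\qquad Y=\epsilon\operatorname{Diag}(1,\underbrace{2,\dots,2}_{\ell-1},0,\dots,0).$$

The Schur complement $H+Y^2$ has $\ell-1$ positive eigenvalues and a one-dimensional kernel. Thus $\lambda_\ell(F(H,Y))=0$ is simple, with eigenvector $(e_1,\epsilon e_1)$. At this point the derivative of $f$ in the direction $(G,0)$ is $1/(1+\epsilon^2)$. Letting $\epsilon\to0$ gives $f^\circ(0;(G,0))\ge1$, so the first equality fails. □

It remains to calculate $\Delta$. Given $N$, $j$ and a positive integer $\mu$, let $t_\mu$ be the smallest multiple of $\mu$ in the set $\{j,N-j\}$. If there is none, let $t_\mu=N$. Define

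$$\gamma(\mu)=\gcd(\mu,4),\qquad \Phi(N,j)=\max_{1\le\mu\le N}\ \frac{\gamma(\mu)}{2\mu^2}\,t_\mu(2N-t_\mu). \tag{3.4}$$

**Proposition 3.5.** *For $0<j<N$ we have $\Delta(N,j)\ge\Phi(N,j)-5N/2$.*

**Proof:** Fix $\mu\le N$. Let $\mathbf F$ be the real numbers, the complex numbers or the quaternions, whichever has dimension $\gamma(\mu)$. Left multiplication on $\mathbf F^{\mu/\gamma(\mu)}$ represents $\mathbf F$ by real $\mu\times\mu$ matrices. A Hermitian matrix over $\mathbf F$ thereby becomes a real symmetric matrix. By the spectral theorem over $\mathbf F$, all its multiplicities are divisible by $\mu$.

Put $Q=\lfloor N/\mu\rfloor$ and $P=\lceil t_\mu/\mu\rceil-1\le Q$. Let $V$ consist of the matrices $H\oplus aI_{N-Q\mu}$, where $a$ is real and $H$ is a $Q\times Q$ Hermitian matrix over $\mathbf F$ whose trailing block of order $Q-P$ is $aI$. Clearly $I\in V$.

If $a\le0$, the number of positive eigenvalues of such a matrix is a multiple of $\mu$. It is at most $P\mu<t_\mu$, so it differs from $j$. Similarly, if $a\ge0$, the number of negative eigenvalues differs from $N-j$. Hence $V$ omits $j$.

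Counting off-diagonal entries gives $\dim V\ge\gamma(\mu)PP'/2$, where $P'=2Q-P-1$. Put $\alpha=t_\mu/\mu$ and $\beta=(2N-t_\mu)/\mu$. Then

$$\alpha\beta-PP'=\alpha(\beta-P')+(\alpha-P)P'\le3\alpha+P'\le5N/\mu.$$

Since $\gamma(\mu)\le\mu$, the result follows. □

## 4. Homogeneous subspaces

A *degeneration* of a subspace $V\subset\mathbf S^N$ is a limit, in the Grassmannian, of subspaces $gVg^T$ with $g$ invertible. It has the same dimension as $V$, and its own degenerations are degenerations of $V$. The nonsingular matrices of a given inertia form an open set, so if $V$ omits $j$ then so does every degeneration.

Partition $N\times N$ matrices into blocks of sizes $\mu_1\le\dots\le\mu_q$. A *block space* is a subspace of the form

$$\{A\in\mathbf S^N:A_{ii}\in\mathbf RI,\ A_{ik}\in V_{ik}\text{ for }i\ne k\},$$

where each $V_{ik}=V_{ki}^T$ is a space of $\mu_i\times\mu_k$ matrices. We call it *homogeneous* if, whenever $i<k$,

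$$XX^T\in\mathbf RI\quad\text{for all }X\in V_{ik}, \tag{4.1}$$

$$V_{ik}V_{kh}\subset V_{ih}\quad\text{for all }h\ne i,k. \tag{4.2}$$

With the order of the blocks reversed, these are the conditions in Ishi's matrix realization of homogeneous convex cones [8]. This explains the name, but we use no results about such cones.

**Theorem 4.3 (Degeneration).** *Every definite subspace $V\subset\mathbf S^N$ has a homogeneous degeneration.*

**Proof:** A *chain* in a subspace is a sequence of its positive semidefinite elements $B_1,\dots,B_q$ satisfying

$$\{0\}=\ker B_1\subsetneq\dots\subsetneq\ker B_q\subsetneq\mathbf R^N.$$

Its *jumps* $\mu_1,\dots,\mu_q$ are the successive increases in dimension. Since $V$ is definite, it contains a chain. Among all chains in all degenerations of $V$, choose one maximizing first $q$ and then $\sum\mu_i^2$. Let $W$ be the degeneration containing it. We make three steps:

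- scale the coordinates to obtain a block space;
- deduce (4.1) from the choice of jumps;
- shear the coordinates to obtain (4.2).

*Scaling.* Choose a basis adapted to the kernels, and partition matrices according to the jumps. Then $B_i$ vanishes in its first $i-1$ block rows and columns, and its $(i,i)$ block is positive definite. After a block diagonal congruence we can assume this block is $I$, for each $i$. Denote the orthogonal projection onto the $i$th group of coordinates by $E_i$.

Congruence by $g_t=\sum_it^{2^i}E_i$ multiplies the $(i,k)$ block by $t^{2^i+2^k}$. These exponents are distinct for distinct pairs $i\le k$. Order the block positions by increasing exponent, and choose a basis of $W$ in echelon form. After congruence and rescaling, each basis element converges as $t\downarrow0$ to its leading block (with its transpose), and these limits are linearly independent. Hence $g_tWg_t$ converges to a space $W'$ spanned by matrices each supported in one symmetric block position. Applying the same rescaling to $B_i$ shows $E_i\in W'$.

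Suppose $W'$ contained a nonscalar matrix supported in position $(i,i)$. Subtracting a multiple of $E_i$ would give a nonzero positive semidefinite matrix $C$, supported there, of rank less than $\mu_i$. Start from $I$, remove the other projections one at a time until only $E_i$ remains, and finish with $C$. This is a chain of length $q+1$, a contradiction. Thus, after we permute the blocks so that $\mu_1\le\dots\le\mu_q$, the space $W'$ is a block space.

*The jumps.* Consider any block space with these sizes which is a degeneration of $V$. If (4.1) fails, then for some $i<k$, some $X\in V_{ik}$ has largest singular value $1$ with multiplicity $\nu<\mu_i$. The matrix

$$C=\begin{pmatrix}I&X\\X^T&I\end{pmatrix},$$

placed in block rows and columns $i$ and $k$, is positive semidefinite of rank $\mu_i+\mu_k-\nu$. Start from $I$, remove projections until $E_i+E_k$ remains, and finish with $C$. This chain has length $q$, and the jumps $\mu_i,\mu_k$ are replaced by $\nu$ and $\mu_i+\mu_k-\nu$. Since $\nu<\mu_i\le\mu_k$, the sum of their squares increases, a contradiction.

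*Shearing.* Among the block spaces just considered, choose one minimizing

$$\sum_{i<k}(i+k)\dim V_{ik}. \tag{4.4}$$

Fix $i<k$ and $X\in V_{ik}$. Apply the congruence that adds $tX$ times block row $k$ to block row $i$, and likewise for columns. If $A_{kk}=aI$, it adds $taX$ to $A_{ik}$, and adds

$$t(XA_{ik}^T+A_{ik}X^T)+t^2aXX^T$$

to $A_{ii}$. This last matrix is scalar, by polarizing (4.1). So the congruence preserves the part of the space outside the positions $(i,h)$ and $(k,h)$, for $h\neq i,k$, and their transposes.

For each such $h$, it maps $V_{ih}\times V_{kh}$ onto

$$\{(Y+tXZ,Z):Y\in V_{ih},\ Z\in V_{kh}\}.$$

Put $K_h=\{Z\in V_{kh}:XZ\in V_{ih}\}$. The displayed space is spanned by $V_{ih}\times K_h$ and the pairs $(XZ,Z/t)$, where $Z$ runs through a basis of a complement of $K_h$. As $t\to\infty$ it therefore converges to

$$(V_{ih}+XV_{kh})\times K_h.$$

We obtain a new degeneration, again a block space with the same sizes, for which the sum (4.4) is smaller by $(k-i)\sum_h\dim(V_{kh}/K_h)$. Minimality forces $K_h=V_{kh}$ for every $h$, which is (4.2). □

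The next result shows that, apart from a small exceptional part, a homogeneous space is no denser than the examples of Proposition 3.5. We write $N_i=\sum_{k>i}\mu_k$, so $N_0=N$.

**Proposition 4.5.** *Let $V\subset\mathbf S^N$ be homogeneous, with $\kappa$ distinct block sizes. Then $\dim V_{ik}\le\mu_k$ for $i<k$, and*

$$\dim V\le(\kappa+1)N+\sum_{i=1}^q\frac{\gamma(\mu_i)}{\mu_i}N_i. \tag{4.6}$$

**Proof:** For $i<k$, let $R_{ik}\subset\mathbf R^{\mu_k}$ be the span of all rows of all matrices in $V_{ik}$. By (4.1), a matrix in $V_{ik}$ with zero first row is zero. Hence $\dim V_{ik}\le\dim R_{ik}\le\mu_k$.

Call the index $i$ a *root* if $V_{hi}=0$ for every $h<i$ with $\mu_h=\mu_i$. If $h<i$ are roots of the same size and $k>i$, then (4.2) gives $V_{hk}V_{ik}^T\subset V_{hi}=0$. Thus $R_{hk}$ and $R_{ik}$ are orthogonal. Consequently the roots $i$ of any one size contribute at most $\sum_k\mu_k=N$ to the sum $\sum_{i<k}\dim V_{ik}$.

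Now suppose $i$ is not a root, and put $\mu=\mu_i$. Choose $h<i$ with $\mu_h=\mu$ and $V_{hi}\ne0$. Consider the unital algebra

$$\mathcal A=\{C\in\mathbf R^{\mu\times\mu}:V_{hi}C\subset V_{hi}\}.$$

By (4.1), every element of $V_{hi}$ is a multiple of an orthogonal matrix, and hence so is every element of $\mathcal A$. Thus $\mathcal A$ is a division algebra. It is closed under transposition, since $C^T$ is a multiple of $C^{-1}$ for nonzero $C$. By Frobenius's theorem its dimension is $1$, $2$ or $4$. This dimension divides $\mu$, because $\mathbf R^\mu$ is a vector space over $\mathcal A$. Hence $\dim\mathcal A\le\gamma(\mu)$.

Fix $k>i$. For $X$ and $Y$ in $V_{ik}$, two applications of (4.2) give

$$V_{hi}XY^T\subset V_{hk}Y^T\subset V_{hi},$$

so $XY^T\in\mathcal A$. The same then holds for all $X$ and $Y$ in the left $\mathcal A$-module $M$ generated by $V_{ik}$. In particular $XX^T$ is scalar for $X\in M$, being a positive semidefinite multiple of an orthogonal matrix.

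Choose a maximal family $X_1,\dots,X_c$ in $M$ satisfying $X_aX_b^T=\delta_{ab}I$. Their rows are orthonormal, so $c\mu\le\mu_k$. For any $X\in M$, the remainder $X-\sum_a(XX_a^T)X_a$ is zero, since otherwise we could normalize it and enlarge the family. Therefore

$$\dim V_{ik}\le c\dim\mathcal A\le\gamma(\mu)\mu_k/\mu.$$

Since $\dim V=q+\sum_{i<k}\dim V_{ik}$ and $q\le N$, inequality (4.6) follows. □

## 5. The threshold

By (3.1) and Theorem 4.3, the dimension $\Delta(N,j)$ is attained by a homogeneous space omitting $j$. This space contains all the matrices $\sum_i\pm E_i$, so

$$\text{no subfamily of }\mu_1,\dots,\mu_q\text{ has sum }j\text{ or }N-j. \tag{5.1}$$

We combine this restriction with inequality (4.6).

**Theorem 5.2 (Permanent multiplicity).** *For $0<j<N$,*

$$\Delta(N,j)=\Phi(N,j)+O(N^{3/2}),$$

*with an absolute implied constant.*

**Proof:** The lower bound is Proposition 3.5. For the upper bound, take a homogeneous space as above. Since $\kappa\le\sqrt{2N}$, we need only estimate the sum in (4.6). We use the inequality

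$$\mu_iN_i\le\tfrac12(N_{i-1}^2-N_i^2). \tag{5.3}$$

Let $T=\lceil N^{1/4}\rceil$. Call a size *small* if it is at most $T$, and *frequent* if it is small and occurs at least $T$ times. By (5.3), the blocks that are not small contribute at most $(4/T^2)(N^2/2)=O(N^{3/2})$. There are at most $T^2$ small blocks of infrequent size, each contributing at most $N$. Their total is also $O(N^{3/2})$.

If no size is frequent we are done. Otherwise choose a frequent size $\mu$ maximizing $\gamma(\mu)/\mu^2$, and let $S$ be the total size of the small blocks. These blocks come first, so by (5.3) the blocks of frequent size contribute at most

$$\frac{\gamma(\mu)}{2\mu^2}\,S(2N-S). \tag{5.4}$$

We claim $S\le t_\mu+T^2$. Set aside $T$ blocks of size $\mu$. Among any $\mu$ integers, some nonempty subfamily has sum divisible by $\mu$. We can therefore arrange the other small blocks into packets of at most $\mu$ blocks, each packet having total size divisible by $\mu$, with fewer than $\mu$ blocks left over. Each packet has total size at most $\mu T$, and the leftover blocks have total size less than $T^2$.

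Add the packets one at a time, using the blocks set aside to fill the gaps. This expresses every multiple of $\mu$ between $0$ and $S-T^2$ as the sum of a subfamily of the sizes. The claim now follows from (5.1); it is trivial if $t_\mu=N$.

The function $x(2N-x)/2$ is increasing and $N$-Lipschitz on $[0,N]$. Hence the quantity (5.4) is at most $\Phi(N,j)+NT^2$, as required. □

We can now state the main result.

**Theorem 5.5 (Size of the threshold).** *The sharp threshold in Theorem 3.3 satisfies*

$$D(r,\ell)=\Phi(r-1,\ell-1)+O(r^{3/2})=(1+o(1))\,\Phi(r-1,\ell-1)$$

*as $r\to\infty$, uniformly for $1<\ell<r$. For each fixed $\ell\ge2$,*

$$\lim_{r\to\infty}\frac{D(r,\ell)}{r^2}=\max\left\{\frac{\gcd(\mu,4)}{2\mu^2}:\mu\ge1,\ \mu\nmid\ell-1\right\}. \tag{5.6}$$

*Furthermore, with natural logarithms,*

$$\max_{1<\ell<r}D(r,\ell)\sim\frac{3r^2}8,\qquad\min_{1<\ell<r}D(r,\ell)\sim\frac{r^2}{2\log^2r}. \tag{5.7}$$

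**Proof:** Put $N=r-1$ and $j=\ell-1$. The additive estimate follows from Theorem 5.2. By symmetry we can assume $j\le N/2$.

In the maximum (3.4), a term with $\mu\mid j$ is at most $jN$. A term with $\mu\nmid j$ has $t_\mu\ge N-j$, so it lies between

$$\frac{\gamma(\mu)}{2\mu^2}(N^2-j^2)\quad\text{and}\quad\frac{\gamma(\mu)}{2\mu^2}N^2.$$

This proves (5.6). The term $\mu=1$ equals $j(2N-j)/2$, and every other term is at most $N^2/4$. This proves the first part of (5.7).

For the second part, fix $\epsilon\in(0,1)$ and let $N$ be large. By the prime number theorem, the product of the primes up to $(1+\epsilon)\log N$ exceeds $N$, so one of them does not divide $j$. If $j\le N/\log N$, that prime gives

$$\Phi(N,j)\ge\frac{(1-o(1))N^2}{2(1+\epsilon)^2\log^2N}.$$

For larger $j$, the term $\mu=1$ gives a stronger bound.

Conversely, take $K=\lfloor(1-\epsilon)\log N\rfloor$ and $j=2\operatorname{lcm}(1,\dots,K)$. The prime number theorem gives $j\le N^{1-\epsilon/2}$. An odd nondivisor of $j$ exceeds $K$, and an even one exceeds $2K$. Hence

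$$\Phi(N,j)\le\max\{jN,\ N^2/(2K^2)\}.$$

Letting $\epsilon\downarrow0$ shows $\min_j\Phi(N,j)\sim N^2/(2\log^2N)$. The error $O(N^{3/2})$ is therefore uniformly negligible compared with $\Phi$. This gives both the relative estimate and the second part of (5.7). □

## 6. Exact values

For $a\le b$, let $\rho(a,b)$ be the largest dimension of a space of real $a\times b$ matrices $X$ all satisfying $XX^T\in\mathbf RI$. Equivalently, $\rho(a,b)$ is the largest $c$ for which there is an identity

$$(x_1^2+\dots+x_c^2)(y_1^2+\dots+y_a^2)=z_1^2+\dots+z_b^2$$

with each $z_i$ a real bilinear form in $x$ and $y$. Deleting rows and adding zero columns shows that $\rho$ is nonincreasing in $a$ and nondecreasing in $b$. The value $\rho(a,a)$ is the Hurwitz-Radon number. Finding $\rho(a,b)$ in general is Hurwitz's problem of 1898 (see [12]).

Write $\psi(s)=s(2N-s+1)/2$ for the number of free entries in the first $s$ rows of a matrix in $\mathbf S^N$.

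**Theorem 6.1 (Exact values).** *Suppose $2\le j\le N/2$ and $\psi(j-1)\ge N^2/4$. Then*

$$\Delta(N,j)=\begin{cases}\psi(j-1)+1&\text{if }N\le3j,\\[2pt] \psi(j-1)+2+\rho(j+1,N-2j)&\text{if }N>3j.\end{cases}$$

**Proof:** Suppose $\lambda_1=\lambda_{j+1}$ on a subspace $W\subset\mathbf S^{N-j+1}$. Border its elements with $j-1$ arbitrary rows and columns. By interlacing, $\lambda_j=\lambda_{j+1}$ on the resulting space, whose dimension is $\psi(j-1)+\dim W$.

We can always take $W=\mathbf RI$. If $N>3j$ we can instead take the matrices

$$\begin{pmatrix}aI_{j+1}&X\\X^T&bI_{N-2j}\end{pmatrix},$$

with $X$ in a space attaining $\rho(j+1,N-2j)$. Such a matrix is orthogonally similar to the direct sum of $bI$ and $j+1$ copies of a $2\times2$ matrix with diagonal $(a,b)$. Its largest eigenvalue therefore has multiplicity at least $j+1$. This proves the lower bounds.

For the upper bounds, take a homogeneous space $V$ of dimension $\Delta(N,j)$ satisfying (5.1). Let $k\ge0$ be the first index with

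$$\mu_{k+1}>1+\mu_1+\dots+\mu_k.$$

It exists, since otherwise every integer from $0$ to $N$ would be the sum of a subfamily of the sizes. Every integer from $0$ to $s=\mu_1+\dots+\mu_k$ is such a sum, so $s\le j-1$.

The remaining blocks have sizes at least $s+2$, with total $R=N-s$. Hence

$$(s+2)\sum_{i>k}(1+N_i)\le\sum_{i>k}\mu_i(1+N_i)=R+\frac12\Big(R^2-\sum_{i>k}\mu_i^2\Big)\le\frac{R(R-s)}2.$$

The first assertion of Proposition 4.5 now gives

$$\dim V\le\phi(s):=\psi(s)+\frac{(N-s)(N-2s)}{2(s+2)}. \tag{6.2}$$

Suppose first $s\le j-2$. With $u=s+2$ we have

$$u^2\phi'(s)=u^2\left(N+\tfrac72-u\right)-\tfrac12(N+2)(N+4),$$

which increases for $2\le u\le N/2$. So $\phi$ attains its maximum on $[0,j-2]$ at an endpoint. By assumption, $\phi(0)=N^2/4\le\psi(j-1)$. Since $\psi(j-1)\le(j-1)N$, the assumption also implies $N\le4j-4$, whence

$$\phi(j-2)=\psi(j-1)-(N-j+2)\frac{4j-4-N}{2j}\le\psi(j-1).$$

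Thus $\dim V\le\psi(j-1)$ in this case.

Finally suppose $s=j-1$. The remaining sizes are at least $j+1$ and total $N-j+1\le3j-3$, so there are one or two of them. If there is one, $\dim V\le\psi(j-1)+1$. If there are two, then $N>3j$, and

$$j+1\le\mu_{q-1}\le\mu_q\le N-2j.$$

Condition (4.1) then gives $\dim V_{q-1,q}\le\rho(j+1,N-2j)$, which completes the proof. □

Inequality (6.2) does not use the hypotheses on $j$. For $j=1$ it gives $\Delta(N,1)\le N^2/4$, and for even $N$ the complex Hermitian matrices attain this bound. Hence $D(r,2)=(r+1)^2/4$ for odd $r\ge3$.

Given integers $1\le a\le b$ with $b(b+4)\le2a(a-3)$, the second case of Theorem 6.1 applies with $j=a-1$ and $N=2a+b-2$. It yields

$$D(2a+b-1,\,a)=\frac{(a-1)(3a+2b)}2+2+\rho(a,b).$$

An exact formula for the threshold would therefore solve Hurwitz's problem throughout this range, which is asymptotically $a\le b\le\sqrt2\,a$.

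## 7. Comparison with earlier results

Cox [3] and Hiriart-Urruty and Lewis [7, Section 6] obtain the Clarke subdifferential of $\lambda_m\circ F$ exactly for $\ell=1$ and $\ell=r$, and an inclusion otherwise. Clarke's chain rule is also exact when $F'(p)$ is surjective [2]. More recently, Berkolaiko and Zelenko [1] have studied critical points of $\lambda_m\circ F$ under transversality hypotheses, and Vinokurov [13] uses the chain rule as an inclusion for self-adjoint operators. We know of no earlier determination of the threshold at an interior position. By (5.7), asymptotically a quarter of the dimensions of $\mathbf S^r$ can be missing from $L$ without affecting the formula at any position, and no larger fraction can.

Friedland and Loewy [5] and Friedland, Robbin and Sylvester [6] ask when a subspace must contain *some* nonzero matrix with a multiple eigenvalue. The number $\Delta$ concerns subspaces in which *every* matrix has one. The ingredients of our examples are classical: bordering, and the repeated eigenvalues of complex and quaternionic matrices. The difficulty lies in the upper bound, because permanent multiplicity need not come from a symmetry. Kippenhahn [9] conjectured that it forces a Hermitian pencil to be reducible, and Laffey [10] disproved this. Theorem 5.2 shows that, in the real symmetric setting, no other mechanism gives asymptotically larger spaces than the classical ones.

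Passing to leading entries to bound a space of matrices is an idea used by Meshulam [11]. Degeneration to a subspace fixed by a triangular group is used for nilpotent matrices by Draisma, Kraft and Kuttler [4], and our shearing step resembles shifting in extremal set theory. Here the limit must also retain a positive definite matrix. That requirement leads to Ishi's conditions [8] and to Theorem 4.3, which we have not found elsewhere.

Finally, [7] derives the isotonicity of eigenvalues from the subdifferential formula. Our threshold also governs the converse. Let $1<\ell<r$, and let $L\subset\mathbf S^r$ contain $I$, with $\dim L>D(r,\ell)$. Then any $G$ in $L$ satisfying

$$\lambda_\ell(H+G)\ge\lambda_\ell(H)\quad\text{for all }H\in L$$

is positive semidefinite, since Proposition 3.2(a) applied to $-G$ gives $\lambda_1(-G)\le0$. In dimension $D(r,\ell)$, the matrix $-e_1e_1^T$ in the space of Proposition 3.2(b) is a counterexample.
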